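\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb, hyperref, mathtools, enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{When Third Moments Are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S_n(p)$ be a centered binomial random variable. Jennings-Shaffer, Skinner
and Waymire showed that each even moment of $S_n(p)$ peaks at $p=\frac12$ once
$n$ is large. They also proposed a rule for choosing the moment order in
Chebyshev's inequality, and the order it selects is rarely an integer. Is the
fair coin still the worst case for $\E|S_n(p)|^r$ when $r>0$ is real? We prove
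that this is so for all large $n$ if and only if $r=2$ or $r\ge3$. Below three
the answer depends on parity. The fair coin is worst for every odd $n$ when
$0<r<2$, and for every even $n$ when $2<r<3$, while for the opposite parity the
maximum moves to $\frac12\pm\frac{1+o(1)}{2n}$. The Gaussian value
$(n/4)^{r/2}\E|Z|^r$ is nevertheless an upper bound for all $n$, all $p$ and all
$r\ge2$. More generally, Haagerup's sharp Khinchin inequality of order $r\ge2$
holds for independent bounded variables without any symmetry assumption.
Pinelis had obtained this for $r\ge5$.
\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent Bernoulli variables with success probability
$p$, write $S_n(p)=\sum_{j=1}^n(X_j-p)$, and put
\[
M_{n,r}(p)=\E|S_n(p)|^r,\qquad r>0.
\]
A Chebyshev bound on the error of a poll must hold for every $p$, so it requires
the maximum of $M_{n,r}$. In (Jennings-Shaffer, Skinner and Waymire, 2017) the
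maximum is located at $p=\frac12$ for $r$ an even integer and $n$ large. Those
authors then replace $M_{n,r}(\frac12)$ by its Gaussian approximation
$(n/4)^{r/2}\gamma_r$, where $\gamma_r=\E|Z|^r$ and $Z$ is standard normal. This
leads them to recommend the order $r=4n\epsilon^2$ for a margin of error
$\epsilon$.

That recommendation can be any positive number. Does the maximum stay at
$\frac12$ for real orders? Is the Gaussian approximation a valid bound for them?
Unless $r$ is an even integer, $|x|^r$ is singular at the origin, and the moment
is sensitive to the distance from $np$ to the nearest integer. This lattice
effect competes with the variance. The first theorem shows that the variance
takes over exactly at the third moment. By ${\rm argmax}=\frac12$ we mean that
$\frac12$ is the only maximizer.

\begin{theorem}\label{mainthm}
\begin{enumerate}[label=$(\alph*)$]
\item ${\rm argmax}_{0\le p\le1}M_{n,r}(p)=\frac12$ in each of the following cases:
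\begin{enumerate}[label=$(\roman*)$]
\item $n$ is odd and $0<r\le2$;
\item $n$ is even and $2\le r\le4$;
\item $n\ge3$ is odd and $3\le r\le4$.
\end{enumerate}
\item If $r>4$, then ${\rm argmax}_{0\le p\le1}M_{n,r}(p)=\frac12$ for all large $n$.
\item Let $n\to\infty$ through the even integers if $0<r<2$, and through the odd
integers if $2<r<3$. If $p_n$ maximizes $M_{n,r}$, then
$n|p_n-\frac12|\to\frac12$ and
\[
\sqrt n\,\bigl(M_{n,r}(p_n)-M_{n,r}(\tfrac12)\bigr)\longrightarrow
\frac{16\,\Gamma(r+1)\,|\sin\frac{\pi r}2|}{(2\pi)^{r+3/2}}
\sum_{j=0}^\infty\frac1{(2j+1)^{r+1}}.
\]
\end{enumerate}\noindent
In particular, $\frac12$ is a maximizer for all large $n$ if and only if $r=2$
or $r\ge3$.
\end{theorem}

The second question has a positive answer for every $r\ge2$, even where the
first does not, and the summands need not be identically distributed.

\begin{theorem}\label{gaussthm}
Let $Y_1,\dots,Y_n$ be independent with mean zero, and let $Y_j$ take its values
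in an interval of length $2s_j$. Then for every real $r\ge2$,
\[
\E|Y_1+\dots+Y_n|^r\le\gamma_r\,(s_1^2+\dots+s_n^2)^{r/2}.
\]
In particular, $M_{n,r}(p)\le(n/4)^{r/2}\gamma_r$ for all $n$ and $p$.
\end{theorem}

The constant is best possible, by the central limit theorem for fair coins.

Earlier exact work on $M_{n,r}$ concerns integer orders. For $r=1$ the parity
effect can be read from de Moivre's closed formula; see (Diaconis and Zabell,
1991). Formulas for the even orders are given in (Skorski, 2020), and for the
odd orders in (Elezovi\'c, 2026). We know of no earlier treatment of the
maximizer for real orders. For intervals centered at zero, Theorem
\ref{gaussthm} is equivalent to the sharp Khinchin inequality of (Haagerup,
1981), whose difficult range $2<r<3$ is reproved in (Mordhorst, 2017). For
arbitrary intervals, the orders $2$ and $4$ are elementary and the orders
$r\ge5$ follow from (Pinelis, 2006). Our contribution is the rest of the range
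$2<r<5$. The proof follows Haagerup's Fourier approach but does not assume his
theorem.

\

\noindent{\bf Counterexamples at the edges of the theorems:}
For $n=2$ and $r=1$ one has $M_{2,1}(p)=4p(1-p)^2$ on $[0,\frac12]$, which is
largest at $p=\frac13$. So parity cannot be ignored in $(i)$. The case $n=1$
must be left out of $(iii)$, as Jennings-Shaffer, Skinner and Waymire noticed:
$M_{1,4}$ is largest where $p(1-p)=\frac16$. Theorem \ref{gaussthm} fails for
every $0<r<2$, since a single fair sign has moment $1>\gamma_r$. We do not
determine how large $n$ must be in part $(b)$, nor the first $n$ at which the
maximizer leaves $\frac12$ in part $(c)$.

\section{Proofs and Remarks}

Put $q=1-p$, $a=q-p$ and $v=4pq=1-a^2$. The variable $\xi=2(X_1-p)$ takes the
values $a\pm1$, with $\E\xi^2=v$ and $\E\xi^4=v(4-3v)$. Its characteristic
function and the modulus of that function are
\[
\psi(t)=e^{iat}(\cos t-ia\sin t),\qquad \rho(t)=|\psi(t)|=(1-v\sin^2t)^{1/2}.
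\]
Since $M_{n,r}(p)=M_{n,r}(q)$, we take $0\le a\le1$ until the proof of Theorem
\ref{gaussthm}. For $0<r<4$, $r\ne2$, and bounded $Y$, we use the classical formula
\begin{equation}\label{fourier}
\E|Y|^r=c_r\int_0^\infty\Bigl(\re\E e^{itY}-1+\tfrac12\chi t^2\,\E Y^2\Bigr)
\frac{dt}{t^{r+1}},\qquad c_r=-\frac2\pi\Gamma(r+1)\sin\frac{\pi r}2 .
\end{equation}
Here $\chi=0$ and $c_r<0$ when $r<2$, while $\chi=1$ and $c_r>0$ when $r>2$. The
formula also holds for Gaussian $Y$. When $2<r<4$ we write
$\theta=\frac r2-1\in(0,1)$.

\begin{lemma}\label{phaselem}
Let $n\ge2$, $0\le t\le\frac\pi2$ and $g(t)=\sin t-t\cos t$, so that
$0\le g(t)\le t^3/3$. Then
\[
|\im\psi^n|\le n\,avg\,\rho^{n-1},\qquad
0\le\rho^n-\re\psi^n\le\tfrac12n^2(avg)^2\rho^{n-2}.
\]
\end{lemma}

\begin{proof}
On this interval $\re\psi\ge0$, so $\psi=\rho e^{i\varphi}$ with
$|\varphi|\le\frac\pi2$. From $\psi'(t)=-ve^{iat}\sin t$ we get
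\[
\rho|\sin\varphi|=v\int_0^t\sin(ax)\sin x\,dx\le av\int_0^tx\sin x\,dx=avg(t).
\]
For real $k\ge1$ one has $|\sin k\varphi|\le k|\sin\varphi|$. Indeed, this follows
from concavity if $k|\varphi|\le\frac\pi2$, and otherwise the right side is at
least $1$. Apply it with $k=n$ and with $k=n/2$, noting that
$1-\cos n\varphi=2\sin^2(n\varphi/2)$.
\end{proof}

\begin{lemma}\label{modlem}
For $2<r<4$, real $s\ge2$ and $0\le v\le 1$, let
\[
I_s(v)=\int_0^\infty\Bigl((1-v\sin^2t)^{s/2}-1+\tfrac12svt^2\Bigr)\frac{dt}{t^{r+1}}.
\]
Then
\begin{enumerate}[label=$(\alph*)$]
\item $I_s(v)\le vI_s(1)$,
\item $I_s(1)\ge\frac8r(s/4)^{r/2}$,
\item $c_rI_s(1)\le s^{r/2}\gamma_r$. In particular, $\gamma_r\ge2^\theta$.
\end{enumerate}
\end{lemma}

Part $(c)$ is Haagerup's integral inequality. We include a short proof by
distribution functions, a tool brought to this subject by (Nazarov and
Podkorytov, 2000).

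\begin{proof}
The integrand is convex in $v$ and vanishes at $v=0$, which gives $(a)$. For
$(b)$, Bernoulli's inequality gives $|\cos t|^s\ge(1-st^2/4)_+^2$. Integrating,
\[
I_s(1)\ge\Bigl(\frac s4\Bigr)^{r/2}\Bigl(\frac1{4-r}+\frac2{r-2}-\frac1r\Bigr)
=\Bigl(\frac s4\Bigr)^{r/2}\frac8{r(r-2)(4-r)},
\]
and $(r-2)(4-r)\le1$.

For $(c)$, put $\beta=\frac4{\pi^2}-\frac16$. By \eqref{fourier} applied to
$\sqrt s\,Z$, it is enough to prove
\begin{equation}\label{haag}
\int_{\pi/2}^\infty\frac{|\cos t|^s}{t^{r+1}}\,dt\ \le\ \frac{\beta^\theta}{12}\ \le\
\int_0^\infty\frac{e^{-st^2/2}-\mathbf 1_{\{t<\pi/2\}}|\cos t|^s}{t^{r+1}}\,dt .
\end{equation}
Let $J_k=\int_{\pi/2}^\infty t^{-k}\cos^2t\,dt$. Two integrations by parts give
\[
J_3=-\int_\pi^\infty\frac{\cos x}x\,dx={\rm Ci}(\pi)=0.0736\ldots,\qquad
J_5=\frac1{12}\Bigl(\frac4{\pi^2}-4J_3\Bigr).
\]
Thus $J_3<\frac1{12}$ and $J_5<\frac\beta{12}$. By H\"older's inequality the left
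side of \eqref{haag} is at most $J_3^{1-\theta}J_5^\theta<\beta^\theta/12$.

With $t_u=\arccos e^{-u}$, the right side of \eqref{haag} equals
\[
\int_0^\infty se^{-su}\int_{t_u}^{\sqrt{2u}}\frac{dt}{t^{r+1}}\,du
=\frac12\int_0^\infty se^{-su}\int_{1/(2u)}^{1/t_u^2}z^\theta\,dz\,du.
\]
Now $-2\log\cos t\ge t^2/(1-t^2/6)$ on $(0,\frac\pi2)$. Indeed, the coefficients
of $t^2$ and $t^4$ agree, and for $j\ge3$ the product formula for the cosine
shows that the coefficient of $t^{2j}$ on the left is at least
$\frac2j(4/\pi^2)^j>6^{1-j}$. Hence $1/(2u)\le1/t_u^2-\frac16$. The inner
integral therefore covers an interval of length $\frac16$ on which $z\ge\beta$,
and \eqref{haag} follows. Finally, $c_rI_2(1)=2^{r-1}$, since this is the $r$-th
absolute moment of a sum of two fair signs. So the case $s=2$ gives
$\gamma_r\ge2^\theta$.
\end{proof}

\begin{lemma}\label{bandlem}
Let $0<r<2$. There is a positive function $w$ on $(0,\pi)$, with $t^{r+1}w(t)$
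bounded and decreasing, such that for all odd $n$ and all $p$,
\[
M_{n,r}(\tfrac12)-M_{n,r}(p)\ge\int_0^\pi\bigl(\re\psi(t)^n-\cos^nt\bigr)w(t)\,dt.
\]
\end{lemma}

\begin{proof}
For real $x$ and $y>0$, direct integration gives
\begin{equation}\label{minorant}
\frac y{\cosh^2\pi y}\int_0^\pi\sinh\bigl(2y(\pi-t)\bigr)\cos(2xt)\,dt
=\frac{y^2}{x^2+y^2}\Bigl(1-\frac{\cos^2\pi x}{\cosh^2\pi y}\Bigr)
\le\frac{y^2}{x^2+y^2}.
\end{equation}
Equality holds on $\mathbb Z+\frac12$, which is where $S_n(\frac12)$ takes its
values. Also, for a constant $C_r>0$,
\[
|x|^r=C_r\int_0^\infty\Bigl(1-\frac{y^2}{x^2+y^2}\Bigr)y^{r-1}dy .
\]
Taking expectations at $x=S_n(\frac12)$ and at $x=S_n(p)$ and subtracting, we
obtain the asserted inequality with
\[
w(t)=C_r\int_0^\infty y^r\,\frac{\sinh(2y(\pi-t))}{\cosh^2\pi y}\,dy
=\frac{2C_r}{t^{r+1}}\int_0^\infty z^re^{-2z}\,
\frac{1-e^{-4z(\pi/t-1)}}{(1+e^{-2\pi z/t})^2}\,dz .
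\]
The last fraction lies in $(0,1)$ and decreases in $t$. The interchange of
integrals is justified because $\re\psi(t)^n-\cos^nt=O(t^2)$.
\end{proof}

The left side of \eqref{minorant} is the Beurling--Selberg minorant of the
Poisson kernel; see (Carneiro, Littmann and Vaaler, 2013) and (Carneiro, Chirre
and Milinovich, 2019).

Two facts drive the proof below. Biasing the coin increases the modulus of
$\psi$, and it also creates a phase. For $t$ near zero the change in modulus
dominates. The phase matters near the nonzero multiples of $\pi$, where it
produces the lattice effect.

\begin{proof}[Proof (of Theorem \ref{mainthm})]
Write $M=M_{n,r}$. The orders $2$ and $4$ are settled by $M_{n,2}=npq$ and
$M_{n,4}=npq(1+3(n-2)pq)$, so we exclude them. In part $(a)$ we assume $a>0$ and
show that $M(p)<M(\frac12)$.

\smallskip
\noindent{\it Part $(a)(i)$.} For $n=1$, Jensen's inequality gives
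$M(p)\le(pq)^{r/2}<M(\frac12)$. Let $n\ge3$ be odd. For $0<t<\frac\pi2$ we have
\[
\re\psi(\pi-t)^n-\cos^n(\pi-t)\ge-\bigl(\rho(t)^n-\cos^nt\bigr).
\]
So Lemma \ref{bandlem} gives $M(\frac12)-M(p)\ge A-B$, where
\[
A=\int_0^{\pi/2}(\rho^n-\cos^nt)\bigl(w(t)-w(\pi-t)\bigr)dt,\qquad
B=\int_0^{\pi/2}(\rho^n-\re\psi^n)\,w(t)\,dt .
\]

We first bound $A$ from below. Since $tw(t)$ decreases,
\[
w(t)-w(\pi-t)\ge\frac{\pi-2t}{\pi-t}\,w(t)\ge\frac89\,w(t)\cos t .
\]
With $x=\frac\pi2-t$, the second inequality reads
$\frac94\frac x{\sin x}\ge\frac\pi2+x$. It holds because
$\frac x{\sin x}\ge1+\frac{x^2}6$ and
$\frac94+\frac38x^2-x\ge\frac{19}{12}>\frac\pi2$. Next, for $0<T\le\frac\pi2$, the
substitution $z=\sin^2t$ gives
\[
\int_0^T(\rho^n-\cos^nt)\cot t\,dt
=\frac12\int_{v\sin^2T}^{\sin^2T}\frac{1-(1-z)^{n/2}}z\,dz
\ge\frac{a^2}2(1-\cos^nT),
\]
because the integrand in $z$ decreases. The last expression is at least
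$\frac{a^2}2(1-\cos^3T)=\frac32a^2\int_0^T\cos^2t\,\sin t\,dt$. The function
$w(t)\sin t$ is positive and decreasing, and hence a mixture of indicators of
intervals $(0,T)$. Therefore
\begin{equation}\label{gain}
A\ge\frac43a^2\int_0^{\pi/2}\sin^2t\,\cos^2t\;w(t)\,dt .
\end{equation}

To bound $B$, put $h(t)=g(t)/\sin^2t$ and $z=v\sin^2t$. By Lemma \ref{phaselem},
\[
\rho^n-\re\psi^n\le a^2h^2\cdot\frac{n^2}2z^2(1-z)^{n/2-1}
\le a^2h^2\cdot\frac{8n^2}{(n+2)^2}\Bigl(\frac{n-2}{n+2}\Bigr)^{n/2-1}.
\]
For $n=3$ the factor multiplying $a^2h^2$ is $72/(25\sqrt5)<\frac43$. For $n\ge5$
it is at most $8e^{-2+4/n^2}<\frac43$, by the inequalities
$\log\frac{n+2}{n-2}\ge\frac4n$ and $\log(1+\frac2n)\ge\frac2n-\frac2{n^2}$.
Together with \eqref{gain} this gives
\[
A-B\ge\frac43a^2\int_0^{\pi/2}D(t)w(t)\,dt,\qquad D(t)=\sin^2t\,\cos^2t-h(t)^2 .
\]

The function $h=(t/\sin t)'=t/3+\cdots$ is an odd power series with positive
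coefficients, and $h(\frac\pi2)=1$. So $h(t)/t$ increases, while
$\sin t\cos t/t$ decreases. Hence $D$ changes sign exactly once, from positive to
negative, at some point $t_0$. Since $tw(t)$ decreases,
\[
\int_0^{\pi/2}D(t)w(t)\,dt\ge t_0w(t_0)\int_0^{\pi/2}\frac{D(t)}t\,dt .
\]
The power series also gives $h(t)\le\frac\pi6x+(1-\frac\pi6)x^3$ with $x=2t/\pi$.
Thus
\begin{align*}
\int_0^{\pi/2}\frac{h(t)^2}t\,dt&\le\frac\pi{12}+\frac16\Bigl(1-\frac\pi6\Bigr)^2=0.2996\ldots,\\
\int_0^{\pi/2}\frac{\sin^2t\,\cos^2t}t\,dt&=\frac18\int_0^{2\pi}\frac{1-\cos x}x\,dx=0.3047\ldots,
\end{align*}
and so $A>B$.

\smallskip
\noindent{\it Part $(a)(ii)$.} For even $n$ we have $\cos^nt=|\cos t|^n$. So
\eqref{fourier} and Lemma \ref{modlem}$(a)$ give
\[
2^rM(p)\le c_rI_n(v)\le v\,c_rI_n(1)=v\,2^rM(\tfrac12).
\]

\smallskip
\noindent{\it Part $(a)(iii)$.} Put
$\Delta=\re\psi^n-\rho^n+|\cos t|^n-\cos^nt$. The same two facts now give
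\begin{equation}\label{odd}
\frac{2^r}{c_r}\bigl(M(p)-M(\tfrac12)\bigr)\le-a^2I_n(1)+\int_0^\infty\frac{\Delta(t)}{t^{r+1}}\,dt .
\end{equation}
Where $\cos t\ge0$ we have $\Delta\le0$. Where $\cos t<0$ we have
$\psi=-\rho e^{i\varphi}$ with $\varphi=at-\arctan(a\tan t)$. Since
$\rho\ge|\cos t|$, it follows that
\[
\Delta=2|\cos t|^n-\rho^n(1+\cos n\varphi)\le|\cos t|^n(1-\cos n\varphi)
\le\tfrac12n^2a^2|\cos t|^n\bigl(t+|\tan t|\bigr)^2 .
\]
Write these $t$ as $k\pi\pm x$, with $k\ge1$ odd and $0\le x<\frac\pi2$, and put
$u=\sin\frac x2$. Since $t\ge\pi-x\ge2\cos\frac x2$, we have
$\cos x+t^{-1}\sin x\le(1-u)(1+2u)$. Also
$\sum_{k,\pm}(k\pi\pm x)^{-2}=\frac14(1-u^2)^{-1}$, and
$t^{3-r}\le(2/\pi)^{r-3}$. Hence
\[
\int_0^\infty\frac{\Delta(t)}{t^{r+1}}\,dt\le
\Bigl(\frac2\pi\Bigr)^{r-3}\frac{n^2a^2}8\int_0^{\pi/2}\frac{1+3u-4u^3}{1+u}\cos^{n-2}x\,dx .
\]
The fraction in the integrand is at most $\frac75$, because
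$\frac85u-4u^3<\frac25$ for $u\ge0$. Moreover
$\int_0^{\pi/2}\cos^{n-2}x\,dx\le\sqrt{3/n}$. This is an equality at $n=3$, and
passing from $n$ to $n+2$ multiplies the integral by
$\frac{n-1}n\le\sqrt{n/(n+2)}$. As $7\sqrt3/40<0.31$, we obtain
\[
\int_0^\infty\frac{\Delta(t)}{t^{r+1}}\,dt\le0.31\,(2/\pi)^{r-3}n^{3/2}a^2 .
\]
On the other hand, Lemma \ref{modlem}$(b)$ and $\log(\pi\sqrt3/4)>0.3$ give
\[
\frac{I_n(1)}{(2/\pi)^{r-3}n^{3/2}}\ge\frac1r\Bigl(\frac{\pi\sqrt3}4\Bigr)^{r-3}
\ge\frac{1+0.3(r-3)}r\ge0.325 .
\]
So the right side of \eqref{odd} is negative.

\smallskip
For the remaining parts, note that for fixed $r$ every sequence of maximizers
tends to $\frac12$. Indeed, if $p_n\to p$ along a subsequence, then
$n^{-r/2}M_{n,r}(p_n)\to(pq)^{r/2}\gamma_r$ along it. This follows from the
central limit theorem, with uniform integrability supplied by the tail bound of
(Hoeffding, 1963). Below, $c$, $C$ and all implied constants are positive and
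depend only on $r$.

\smallskip
\noindent{\it Part $(b)$.} For $f\in C^2(\mathbb R)$,
\begin{equation}\label{deriv}
\frac d{dp}\E f(S_n(p))=n\int_{-1/2}^{1/2}\Bigl(\frac a2-y\Bigr)
\E f''\Bigl(S_{n-1}(p)+\frac a2+y\Bigr)dy .
\end{equation}
For $n=1$ both sides equal $f(q)-f(-p)-pf'(q)-qf'(-p)$, and the general case
follows by differentiating the law of one summand at a time.

Take $f(x)=|x|^r$, which is of class $C^4$, and let $\frac14\le p<\frac12$. By
Jensen's inequality the expectation on the right of \eqref{deriv} is at least
$cn^{(r-2)/2}$. So
\[
\frac{M'(p)}n\ge c\,a\,n^{(r-2)/2}-H(p),
\]
where
\[
H(p)=\E G\Bigl(S_{n-1}(p)+\frac a2\Bigr),\qquad G(x)=\int_{-1/2}^{1/2}yf''(x+y)\,dy.
\]
The function $G$ is odd, so $H(\frac12)=0$. Since the weight $y$ has integral
zero, $|G'(x)|\le C(1+|x|)^{r-4}$ and $|G''(x)|\le C(1+|x|)^{r-5}$. For fixed
$\alpha>-1$ we have $\E(1+|S_n(p)|)^\alpha=O(n^{\alpha/2})$ uniformly in these
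$p$; for negative $\alpha$ this holds because every binomial probability is
$O(n^{-1/2})$. Applying \eqref{deriv} to translates of $G$ therefore gives
\[
H'(p)=O\bigl(n\cdot n^{(r-5)/2}+n^{(r-4)/2}\bigr)=O\bigl(n^{(r-3)/2}\bigr).
\]
Hence $H(p)=O(a\,n^{(r-3)/2})$, and $M'>0$ on $[\frac14,\frac12)$ for large $n$.
Since the maximizers tend to $\frac12$, this proves $(b)$.

\smallskip
\noindent{\it Part $(c)$.} We first expand $M(p)$ along an arbitrary sequence
$a=a_n\to0$. Put $b=na$. On $[0,\frac\pi2]$ we have $\rho\le e^{-ct^2}$ for large
$n$, and the mean value theorem gives
\begin{equation}\label{mvt}
\rho^n-\cos^nt=\tfrac12na^2\,\tilde\rho^{\,n-2}\sin^2t
\quad\text{for some }\tilde\rho\in[\cos t,\rho].
\end{equation}
We claim that
\begin{equation}\label{smooth}
c_r\int_0^\infty\Bigl((\re\psi^n-\cos^nt)\mathbf 1_{\{t<\pi/2\}}-\tfrac12\chi na^2t^2\Bigr)
\frac{dt}{t^{r+1}}=-(\kappa+o(1))\,a^2n^{r/2},
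\end{equation}
where $\kappa=\frac12c_r\int_0^\infty(\chi-e^{-x^2/2})x^{1-r}dx$. Note that
$\kappa>0$ both for $r<2$ and for $r>2$. By Lemma \ref{phaselem}, replacing
$\re\psi^n$ by $\rho^n$ changes the left side by $O(a^2n^{r/2-1})$. Now use
\eqref{mvt} and put $t=x/\sqrt n$. The bracket in \eqref{smooth}, divided by
$a^2$, tends to $\frac12x^2(e^{-x^2/2}-\chi)$. It is bounded in absolute value by
$Cx^2e^{-cx^2}$ if $r<2$, and by $C\min(x^2,x^4)$ if $r>2$. Dominated convergence
proves \eqref{smooth}.

For $t>\frac\pi2$ we use $\psi(k\pi+x)^n=e^{i\pi k(n+b)}\psi(x)^n$. By Lemma
\ref{phaselem} and \eqref{mvt},
$\int_{-\pi/2}^{\pi/2}|\psi(x)^n-\cos^nx|\,dx=O(a^2+a/n)$. Therefore
\[
\int_{\pi/2}^\infty\frac{\re\psi^n}{t^{r+1}}\,dt=L_n(b)+O\Bigl(\frac{1+b^2}{n^2}\Bigr),
\]
where
\[
L_n(b)=\sum_{k=1}^\infty\cos\bigl(\pi k(n+b)\bigr)\int_{-\pi/2}^{\pi/2}\frac{\cos^nx}{(k\pi+x)^{r+1}}\,dx .
\]
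With \eqref{fourier} and \eqref{smooth} this yields
\begin{equation}\label{expansion}
2^r\bigl(M(p)-M(\tfrac12)\bigr)=c_r\bigl(L_n(b)-L_n(0)\bigr)
-n^{r/2-2}\bigl(\kappa b^2+o(1+b^2)\bigr).
\end{equation}

Let $b_n\ge0$ correspond to a sequence of maximizers. The function $L_n$ is even
and has period $2$, so it takes the same value at $b_n$ and at
$b_n^*={\rm dist}(b_n,2\mathbb Z)\le1$. If $b_n\ge\frac32$ infinitely often, then
\eqref{expansion} shows that $b_n^*$ gives a larger moment for large such $n$.
Hence $b_n<\frac32$ eventually. Since $r<3$, the last term of \eqref{expansion}
is then $o(n^{-1/2})$. On the other hand, uniformly in $b$,
\[
\sqrt n\,L_n(b)=\sqrt{2\pi}\,\pi^{-r-1}\Lambda(n+b)+o(1),\qquad
\Lambda(x)=\sum_{k=1}^\infty\frac{\cos\pi kx}{k^{r+1}} .
\]
The function $\Lambda$ is continuous, even and of period $2$. It is strictly
decreasing on $[0,1]$, because
\[
\Lambda(x)=\frac1{2\Gamma(r+1)}\int_0^\infty\Bigl(\frac{\sinh y}{\cosh y-\cos\pi x}-1\Bigr)y^r\,dy .
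\]
In the cases under consideration either $c_r<0$ and $n$ is even, or $c_r>0$ and
$n$ is odd. In both, $c_r\Lambda(n+b)$ has its only maximum on $[0,\frac32]$ at
$b=1$. Comparing with the constant sequence $b=1$ in \eqref{expansion}, we
conclude that $b_n\to1$, that is, $n|p_n-\frac12|\to\frac12$. The limit of
$\sqrt n(M(p_n)-M(\frac12))$ is
$2^{-r}|c_r|\sqrt{2\pi}\,\pi^{-r-1}(\Lambda(0)-\Lambda(1))$, which is the stated
constant.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{gaussthm})]
We may assume that every $s_j>0$ and that $\sum s_j^2=1$. By convexity, the moment
does not decrease when each $Y_j$ is replaced by the mean zero variable carried by
the endpoints of its interval. So it suffices to treat $S=\sum s_j\xi_j$, where the
$\xi_j$ are independent and distributed as $\xi$, with parameters $a_j\in[-1,1]$
and $v_j=1-a_j^2$. Let $s_1$ be the largest coefficient. The orders $2$ and $4$
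will follow by continuity. In the first three steps, $2<r<4$.

\smallskip
\noindent{\it Step 1: $s_1^2\le\frac12$.} The inequality of arithmetic and geometric
means gives
\[
|\E e^{itS}|\le\sum_js_j^2\bigl(1-v_j\sin^2(s_jt)\bigr)^{1/(2s_j^2)}.
\]
So by \eqref{fourier} and parts $(a)$ and $(c)$ of Lemma \ref{modlem},
\begin{equation}\label{small}
\E|S|^r\le\sum_js_j^{2+r}c_rI_{1/s_j^2}(v_j)\le\gamma_r\sum_js_j^2v_j=\gamma_r\,\E S^2\le\gamma_r .
\end{equation}

\smallskip
\noindent{\it Step 2: $s_1^2\ge\frac56$.} Since $\E\xi_j^2\le1$ and
$\E\xi_j^4\le\frac43$, we have $\E S^4\le3-\frac53\sum s_j^4<2$. By H\"older's
inequality, $\E|S|^r\le(\E S^2)^{1-\theta}(\E S^4)^\theta\le2^\theta\le\gamma_r$.

\smallskip
\noindent{\it Step 3: $s_1^2=\frac{1+u}2$ with $0<u<\frac23$.} Write
$S=s_1\xi_1+(\frac{1-u}2)^{1/2}\,Y$, and let $\phi_1,\phi_2$ be the characteristic
functions of these two summands. We integrate the inequality
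\[
2\re\bigl[(1-\phi_1)(1-\phi_2)\bigr]\le(1-u)|1-\phi_1|^2+(1-u)^{-1}|1-\phi_2|^2
\]
against $c_rt^{-r-1}dt$. With primes denoting independent copies, \eqref{fourier}
turns the result into
\[
2^{1+\theta}\,\E|S|^r\le(1+u)^{1+\theta}Q_1+(1-u)^\theta Q_2,
\]
where
\[
Q_1=u\,\E|\xi_1|^r+\tfrac12(1-u)\,\E|\xi_1-\xi_1'|^r,\qquad
Q_2=\tfrac12\,\E|Y-Y'|^r-u\,\E|Y|^r .
\]

For $Q_1$, we have $\frac12\E|\xi_1-\xi_1'|^r=4^\theta v_1$. H\"older's inequality and
concavity give
\[
\E|\xi_1|^r\le v_1(4-3v_1)^\theta\le1+(3\theta-1)(1-v_1).
\]
Also $u(3\theta-1)\le(1-u)4^\theta$, because $u\le2(1-u)$ and $6\theta-2\le4^\theta$
on $[0,1]$. Hence $Q_1\le u+(1-u)4^\theta$.

For $Q_2$, put $V=\E Y^2\le1$. Step 1 applies to $(Y-Y')/\sqrt2$, so \eqref{small}
and Jensen's inequality give $Q_2\le2^\theta\gamma_rV-uV^{1+\theta}$. This bound
increases with $V\in[0,1]$, since $2^\theta\gamma_r\ge4^\theta\ge1+\theta$. Writing
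$2^\theta\gamma_r=4^\theta+\delta$ with $\delta\ge0$, we get
$Q_2\le4^\theta+\delta-u$. Altogether,
\[
2^{1+\theta}\,\E|S|^r\le\bigl[(1+u)^{1+\theta}+(1-u)^{1+\theta}\bigr]
+(4^\theta-1)\bigl[(1-u^2)(1+u)^\theta+(1-u)^\theta\bigr]+\delta .
\]
The first bracket is a power series in $u^2$ with positive coefficients, so it is at
most $2+(2^{1+\theta}-2)u^2$. The second is at most $2-u^2$, by concavity of
$x^\theta$. Therefore
\[
2^{1+\theta}\,\E|S|^r\le2\cdot4^\theta-(2^\theta-1)^2u^2+\delta\le2^{1+\theta}\gamma_r .
\]
This completes the range $2<r<4$.

\smallskip
\noindent{\it Step 4: $4<r<5$.} Put $k=r-2\in(2,3)$, and let $U$ be uniform on
$[-1,1]$ and independent of the $\xi_j$. One checks directly that
$\E\xi f(\xi)=v\,\E f'(a+U)$; this is the zero bias identity of (Goldstein and
Reinert, 1997) for $\xi$. Applying it to each summand,
\[
\E|S|^r=(r-1)\sum_js_j^2v_j\,\E|W_j+s_ja_j|^k,\qquad W_j=S-s_j\xi_j+s_jU .
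\]
Fix $j$ and drop the subscript. Since $\gamma_r=(r-1)\gamma_k$, it is enough to show
that, for $|a|<1$,
\begin{equation}\label{shift}
\|W+sa\|_k^2\le(1-a^2)^{-2/k}\,\|Z\|_k^2 .
\end{equation}
Now $U$ has the law of $\sum_{i\ge1}2^{-i}\varepsilon_i$ with independent fair signs
$\varepsilon_i$, and $\sum_{i\ge1}4^{-i}=\frac13$. So the case already proved gives
$\|W\|_k\le x\|Z\|_k$, where $x=(1-\frac23s^2)^{1/2}$.

Let $F(\mu)=\|W+\mu\|_k^2$. Differentiation and H\"older's inequality give
\[
F''(\mu)\le2(k-1)\|W+\mu\|_k^{2-k}\,\E|W+\mu|^{k-2}\le2(k-1).
\]
We claim also that $|F'(0)|\le\|W\|_k$. By homogeneity assume $\|W\|_k=1$. Since
$\E W=0$,
\[
F'(0)=2\,\E\bigl[(|W|^{k-1}-|W|)\sgn W\bigr].
\]
For $0\le z\le1$ we have $0\le z-z^{k-1}\le z-z^2\le\frac14$. For $z\ge1$ we have
$0\le z^{k-1}-z\le z^{k-1}-z^{k-2}\le\frac14z^k$. So
$|F'(0)|\le\frac12\E(1+|W|^k)=1$, as claimed. Consequently
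\[
\|W+sa\|_k^2\le\|W\|_k^2+s|a|\,\|W\|_k+(k-1)s^2a^2 .
\]

Stirling's formula for $\Gamma(\frac{k+1}2)$ states that, for every $k>0$,
\begin{equation}\label{stirling}
\gamma_k=\sqrt2\,(k/e)^{k/2}e^{-\eta_k},\qquad0<\eta_k<\frac1{12k}.
\end{equation}
For $2<k<3$ it gives
$\|Z\|_k^2\ge\frac ke\exp\bigl(\frac13(\log2-\frac1{12})\bigr)>\frac49k$. Using
this and $s^2=\frac32(1-x^2)$, we find
\begin{align*}
\frac{\|W+sa\|_k^2}{\|Z\|_k^2}
&\le x^2+\frac{3s|a|x}{2\sqrt k}+\frac32s^2a^2
\le x^2+\frac{2a^2}kx^2+\frac9{32}s^2+\frac32s^2a^2\\
&=\Bigl(1+\frac{2a^2}k\Bigr)x^2+\frac94\Bigl(a^2+\frac3{16}\Bigr)(1-x^2).
\end{align*}
The coefficient of $x^2$ is at most $(1-a^2)^{-2/k}$ by convexity. The coefficient
of $1-x^2$ is at most $(1-a^2)^{-2/3}\le(1-a^2)^{-2/k}$, because the inequality of
the means gives
\[
\Bigl(\frac94\Bigr)^3\Bigl(a^2+\frac3{16}\Bigr)^3(1-a^2)^2
\le\Bigl(\frac94\Bigr)^3\frac{3^3\,2^2}{5^5}\Bigl(\frac{19}{16}\Bigr)^5<0.93 .
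\]
This proves \eqref{shift}.

\smallskip
\noindent{\it Step 5: $r\ge5$.} By (Pinelis, 2006; Theorem 2.1), under our
hypotheses $\E(S-t)_+^5\le\E(Z-t)_+^5$ for every real $t$. The same holds for $-S$.
Add the two inequalities. Then take $t=0$ if $r=5$, and integrate against
$t^{r-6}dt$ over $(0,\infty)$ if $r>5$.
\end{proof}

\begin{remark}
Pinelis replaces the summands by Gaussian variables one at a time. That comparison
already fails for the fourth power. With $a=\frac2{3x}$,
\[
\E(x+\xi)^4-\E(x+Z)^4=v(6x^2+8ax+1+3a^2)-6x^2-3\longrightarrow\tfrac23
\qquad(x\to\infty).
\]
\end{remark}

\begin{remark}
Among sums of $n$ independent $[0,1]$-valued variables with a given total mean, the
binomial law maximizes the expectation of every convex function; see (Hoeffding,
1956) for the reduction from unequal to equal Bernoulli parameters. So for $r\ge1$,
in the cases of Theorem \ref{mainthm}$(a)$ and $(b)$, the largest $r$-th absolute
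central moment of any such sum is
\[
M_{n,r}(\tfrac12)=2^{-n-r}\sum_{k=0}^n\binom nk|2k-n|^r .
\]
For $0<r\le1$ and odd $n$, the same number divided by $n^r$ is the largest uniform
error of the $n$-th Bernstein polynomial over all $f$ on $[0,1]$ with
$|f(x)-f(y)|\le|x-y|^r$. Indeed, the error at $p$ is at most $n^{-r}M_{n,r}(p)$, with
equality for $f(x)=|x-p|^r$.
\end{remark}

We return to polling, and write $\tilde n=n\epsilon^2$ for the effective sample size
used by Jennings-Shaffer, Skinner and Waymire. Chebyshev's inequality, Theorem
\ref{gaussthm} and \eqref{stirling} give the following.

\begin{corollary}
For all $n$, all $p$, all $\epsilon>0$ and every real $r\ge2$,
\[
P\bigl(|\tfrac1nS_n(p)|\ge\epsilon\bigr)\le\frac{\gamma_r}{(4\tilde n)^{r/2}}
<\sqrt2\,\Bigl(\frac r{4e\tilde n}\Bigr)^{r/2}.
\]
\end{corollary}

The last two expressions differ by a factor of at most $e^{1/24}$, and the last one
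is smallest at $r=4\tilde n$. For $\tilde n\ge\frac54$ this choice of order was
already covered by Pinelis's theorem, and for large $\tilde n$ the bounds of
(Bentkus, 2004) and (Pinelis, 2006) are smaller than any bound from a power moment.
What the corollary adds is that the asymptotic rule of thumb is valid for finite
samples all the way down to the second moment.

\

\noindent{\bf Finite Sample Rule of Thumb:}
{\it Whenever $\tilde n\ge\frac12$, take the order $4\tilde n$ without rounding and
use the Gaussian moment. The resulting bound holds for every $n$ and $p$, whether or
not the fair coin is the worst case, and it is less than $\sqrt2\,e^{-2\tilde n}$.}

\section{References}

\noindent Bentkus, V. (2004), ``On Hoeffding's inequalities'', Ann. Probab. 32,
1650--1673.

\medskip
\noindent Carneiro, E., Chirre, A., and Milinovich, M.B. (2019), ``Bandlimited
approximations and estimates for the Riemann zeta-function'', Publ. Mat. 63,
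601--661.

\medskip
\noindent Carneiro, E., Littmann, F., and Vaaler, J.D. (2013), ``Gaussian
subordination for the Beurling--Selberg extremal problem'', Trans. Amer. Math. Soc.
365, 3493--3534.

\medskip
\noindent Diaconis, P., and Zabell, S. (1991), ``Closed form summation for classical
distributions: variations on a theme of de Moivre'', Statist. Sci. 6, 284--302.

\medskip
\noindent Elezovi\'c, N. (2026), ``Absolute moments of the binomial distribution
folded at its mean'', arXiv:2609.04416.

\medskip
\noindent Goldstein, L., and Reinert, G. (1997), ``Stein's method and the zero bias
transformation with application to simple random sampling'', Ann. Appl. Probab. 7,
935--952.

\medskip
\noindent Haagerup, U. (1981), ``The best constants in the Khintchine inequality'',
Studia Math. 70, 231--283.

\medskip
\noindent Hoeffding, W. (1956), ``On the distribution of the number of successes in
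independent trials'', Ann. Math. Statist. 27, 713--721.

\medskip
\noindent Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random
variables'', J. Amer. Statist. Assoc. 58, 13--30.

\medskip
\noindent Jennings-Shaffer, C., Skinner, D.R., and Waymire, E.C. (2017), ``When
fourth moments are enough'', arXiv:1711.07288.

\medskip
\noindent Mordhorst, O. (2017), ``The optimal constants in Khintchine's inequality
for the case $2<p<3$'', Colloq. Math. 147, 203--216.

\medskip
\noindent Nazarov, F.L., and Podkorytov, A.N. (2000), ``Ball, Haagerup, and
distribution functions'', in Complex Analysis, Operators, and Related Topics, Oper.
Theory Adv. Appl. 113, Birkh\"auser, Basel, 247--267.

\medskip
\noindent Pinelis, I. (2006), ``On normal domination of (super)martingales'',
Electron. J. Probab. 11, 1049--1070.

\medskip
\noindent Skorski, M. (2020), ``Handy formulas for binomial moments'',
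arXiv:2012.06270.

\end{document}
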